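# Deciding and Restoring Interpolation for Intuitionistic Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Craig interpolation for intuitionistic common knowledge logic ($\mathsf{ICK}$) over the classes of all frames, reflexive frames and S4 frames. Our main result is that it is decidable whether a given implication has an interpolant. The problem is 2ExpTime-complete, where the lower bound for S4 frames requires at least two agents. The same holds for classical common knowledge logic over these three classes. Whenever the lower bound applies, Craig interpolation fails. We then show that, over the same three classes, adding least and greatest fixed points of positive formulae to $\mathsf{ICK}$ yields uniform interpolation. No less expressive fragment of this extension has uniform interpolation if it contains $\mathsf{ICK}$ and is closed under substitution. On models whose accessibility relations absorb the intuitionistic order on both sides, the extension defines exactly the monotone, bisimulation-invariant properties of monadic second-order logic.

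## 1 Introduction

A Craig interpolant for an implication $\varphi\to\psi$ explains its validity using only the atoms that $\varphi$ and $\psi$ share. Common knowledge is a well-known obstacle to such explanations. Building on an argument of Maksimova [19], Studer [23] showed that classical common knowledge logic lacks interpolation. Recently, interpolation was established for propositional dynamic logic [4] and refuted for its test-free fragment [9].

Intuitionistic common knowledge logic is due to Jäger and Marti [13]. Zenger [24] gave analytic cyclic calculi for it over several frame classes, placed validity in ExpTime, and asked whether interpolants can be extracted from the cyclic proofs. Craig and uniform interpolation for the one-agent logic are also asked about in [25, Question 2].

When a logic lacks interpolation, two questions remain: which implications have interpolants, and what must be added so that all valid ones do? The first is the *interpolant existence problem*, surveyed in [17]. It is known to be decidable for guarded and two-variable logics [16], for modal logics of linear frames [18], and for linear temporal logic over finite timelines [17]. For branching fixed point logics, one can decide whether two $\mu$-calculus formulae are separated by a formula without fixed points [15]. One can also decide whether a regular language of finite trees is definable using "next" and "eventually" [3]. These results do not decide separation by formulae with nested common knowledge. As far as we know, interpolant existence was open even for classical common knowledge over arbitrary frames.

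We address both questions for the classes of all frames, reflexive frames and S4 frames. Throughout, there is one common knowledge operator, for the group of all agents, and an interpolant may mention every agent.

First, we show that interpolant existence is decidable in doubly exponential time, both intuitionistically and classically. Second, we prove a matching lower bound, except for S4 frames with one agent (Theorem 4.4). In all cases covered by this bound, interpolation fails, and recognizing the implications that have interpolants is exponentially harder than deciding validity. Third, we show that the intuitionistic $\mu$-calculus with knowledge modalities has uniform interpolation, and that it is the least of its substitution-closed fragments containing $\mathsf{ICK}$ to do so (Theorem 5.3). This is an analogue of Pitts' theorem [21] for modal fixed points. Its proof also gives an intuitionistic Janin–Walukiewicz theorem.

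The main difficulty is that the absence of an interpolant need not be witnessed by bisimilar models. There may only be $n$-bisimilar models, a different pair for each $n$. We give a single rule that generates exactly the sets of types that can be realized in this way. The use of sets of types, or mosaics, follows [16]. The notion of a pointlike set comes from semigroup theory [11], and the use of maximal points goes back to Fine [8]; see also [18]. Our pumping of loops is related to the treatment of the successor relation on words in [22].

**Layout.** Section 2 introduces the logics and characterizes interpolant existence semantically. Section 3 presents the rule and proves it sound and complete. Section 4 establishes the complexity bounds. Section 5 treats uniform interpolation, and Section 6 concludes.

## 2 Intuitionistic Common Knowledge Logic

This section recalls the logics of [24] and reduces interpolant existence to a question about bounded bisimilarity.

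### 2.1 Syntax and Semantics

Fix a set of agents $A=\{1,\dots,r\}$ with $r\ge1$. The formulae of $\mathcal L$ are given by
$$\varphi::=\bot\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid K_a\varphi\mid C\varphi ,$$
and $\neg\varphi$ abbreviates $\varphi\to\bot$. For a set $\sigma$ of atoms, a *$\sigma$-formula* is one whose atoms lie in $\sigma$.

We write $Q;Q'$ for composition of relations from left to right. An *epistemic model* consists of a poset $(W,\le)$, a monotone valuation, and relations $R_a$ with ${\le};R_a\subseteq R_a$. Put $R=\bigcup_aR_a$. Atoms, $\bot$, $\wedge$ and $\vee$ are evaluated locally, and:

- $w\models\varphi\to\psi$ iff every $v\ge w$ satisfying $\varphi$ satisfies $\psi$;
- $w\models K_a\varphi$ iff $\varphi$ holds at all $R_a$-successors of $w$;
- $w\models C\varphi$ iff $\varphi$ holds at all $R^*$-successors of $w$.

Truth is monotone along $\le$. A model is *reflexive* if every $R_a$ is reflexive, and *S4* if every $R_a$ is a preorder. The logics of all, reflexive and S4 models are $\mathbf{ICK}$, $\mathbf{ICKT}$ and $\mathbf{ICKS4}$. Restricting to *discrete* models, where $\le$ is the identity, gives the classical logics $\mathbf{CK}$, $\mathbf{CKT}$ and $\mathbf{CKS4}$. Validity is in ExpTime for all six [10, 24].

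**Definition 2.1.** A *normal model* is defined like an epistemic model, except that $\le$ is a preorder and ${\le};R_a;{\le}\subseteq R_a$.

**Lemma 2.2.** Each of the six logics is also the logic of the corresponding class of normal models.

*Proof.* In an epistemic model, replace $R_a$ by $R_a;{\le}$. This replaces $R^+$ by $R^+;{\le}$, so $K_a$ and $C$ act on upsets as before. In a normal model, identify $w$ and $v$ whenever $w\le v\le w$. Both operations preserve truth, reflexivity, transitivity and discreteness. ∎

From now on all models are normal. Given one of the six classes $\mathscr K$, a *point* is a world of a model in $\mathscr K$. Put $I=\{0\}\cup A$ and $R_0={\le}$. Let $S$ be the reflexive transitive closure of $\bigcup_{i\in I}R_i$, so that $S={\le}\cup R^+$. We say that $u$ *sees* $v$ if $uSv$, and that $u$ sees a class of points if it sees one of its members. By monotonicity, $u\models C\varphi$ iff $\varphi$ holds at every world that $u$ sees.

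### 2.2 Interpolants

Let $\sigma$ be the set of atoms common to $\varphi$ and $\psi$. An *interpolant* for $\varphi\to\psi$ over $\mathscr K$ is a $\sigma$-formula $\chi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are valid over $\mathscr K$.

Write $u\sim_0v$ if the points $u,v$ agree on $\sigma$. Write $u\sim_{n+1}v$ if $u\sim_0v$ and, for each of the relations $R_i$ ($i\in I$) and $S$, the successors of $u$ and of $v$ meet the same $\sim_n$-classes. Each $\sim_n$ has finitely many classes and is refined by $\sim_{n+1}$.

A class of points is *$\sigma$-Boolean* if it is a finite Boolean combination of truth sets of $\sigma$-formulae. The next observation is familiar from the theory of modal companions [5].

**Lemma 2.3.** If $X$ is $\sigma$-Boolean, there is a $\sigma$-formula $X^\circ$ such that $X^\circ$, $K_aX^\circ$ and $CX^\circ$ express, respectively, that all $\le$-successors, all $R_a$-successors and all $S$-successors lie in $X$.

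*Proof.* In conjunctive normal form, $X$ is an intersection of conditions "$\alpha_j$ is false or $\beta_j$ is true". Take $X^\circ=\bigwedge_j(\alpha_j\to\beta_j)$. This works because the three sets of successors are upsets. ∎

**Lemma 2.4.** The implication $\varphi\to\psi$ has no interpolant iff for every $n$ there are points $u\sim_nv$ with $u\models\varphi$ and $v\not\models\psi$.

*Proof.* A $\sigma$-formula in which $\to$, $K_a$ and $C$ are nested to depth $n$ is invariant under $\sim_n$. This gives the direction from right to left.

Conversely, suppose there is no such pair for some $n$. By induction and Lemma 2.3, all $\sim_n$-classes are $\sigma$-Boolean. Let $X$ be the union of the classes that contain a point satisfying $\varphi$. Then $\psi$ holds throughout $X$, and by monotonicity $X^\circ$ is an interpolant. ∎

The following reduction lets us prove the upper bound only intuitionistically and the lower bound only classically. It adds instances of excluded middle as hypotheses, as is done for propositional logic in [12]. Let
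$$\mathrm{em}(\varphi)=C\bigwedge\{\theta\vee\neg\theta\mid\theta\text{ is a subformula of }\varphi\}.$$

**Lemma 2.5.** Over each of the three frame classes, $\varphi\to\psi$ has a classical interpolant iff
$$(\mathrm{em}(\varphi)\wedge\varphi)\to(\mathrm{em}(\psi)\to\psi)$$
has an intuitionistic interpolant.

*Proof.* For the direction from right to left, restrict to discrete models.

For the converse, call a formula *classically true* at a point if it is true there after $\le$ is replaced by the identity. If $u\models\mathrm{em}(\varphi)$, then truth and classical truth agree for subformulae of $\varphi$ at all worlds seen by $u$. This follows by induction, since an antecedent that is false at such a world is false at all its $\le$-successors. The same holds for $\psi$.

Let $\chi$ be a classical interpolant, and let $X$ be the class of points where it is classically true. Induction on $\chi$, using Lemma 2.3 and $R^+=R;S$, shows that $X$ is $\sigma$-Boolean. Every point satisfying $\mathrm{em}(\varphi)\wedge\varphi$ lies in $X$. Every point of $X$ satisfying $\mathrm{em}(\psi)$ satisfies $\psi$. Hence $X^\circ$ is the required interpolant. ∎

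## 3 A Rule for Pointlike Sets

In this section $\mathscr K$ is the class of all, of reflexive or of S4 models. We fix $\varphi$, $\psi$ and their set $\sigma$ of common atoms, and turn the condition in Lemma 2.4 into a finite one.

### 3.1 Basic Definitions

Define a partial product on $I$ by $0\cdot i=i\cdot0=i$ and, in the S4 case only, $a\cdot a=a$ for $a\in A$. If one of $(i\cdot j)\cdot k$ and $i\cdot(j\cdot k)$ is defined, then both are, and they are equal. The frame conditions of $\mathscr K$ can now be stated as follows.

**(F)** $R_i;R_j\subseteq R_{i\cdot j}$ whenever the product is defined. Moreover $R_0$ is reflexive, and in the reflexive and S4 cases every $R_a$ is reflexive.

Let $\Sigma$ be the least set containing $\varphi$ and $\psi$ that is closed under subformulae and contains all $K_aC\theta$ whenever it contains $C\theta$. The *type* of a point $u$ is $\mathsf t(u)=\{\theta\in\Sigma\mid u\models\theta\}$. Let $T$ be the set of types of points. For $t,s\in T$ define:

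- $t\to_0s$ iff $t\subseteq s$;
- outside the S4 case, $t\to_as$ iff $K_a\theta\in t$ always implies $\theta\in s$;
- in the S4 case, $t\to_as$ iff $K_a\theta\in t$ always implies $K_a\theta\in s$.

These arrows satisfy (F), and $uR_iv$ implies $\mathsf t(u)\to_i\mathsf t(v)$. In all cases, $K_a\theta\in t\to_as$ implies $\theta\in s$. Likewise, $C\theta\in t\to_is$ implies $C\theta,\theta\in s$.

A *demand* of $t$ is a pair $(i,D)$ with $i\in I$ and $D\subseteq T$, of one of two kinds. Each $\alpha\to\beta\in\Sigma\setminus t$ gives the demand $(0,\{s\mid\alpha\in s,\ \beta\notin s\})$. Each $K_a\theta\in\Sigma\setminus t$ gives the demand $(a,\{s\mid\theta\notin s\})$.

**Definition 3.1.** A *mosaic* is a non-empty set of types that agree on $\sigma$. For a point $u$, put $\mathsf m_n(u)=\{\mathsf t(v)\mid v\sim_nu\}$. A mosaic $m$ is *pointlike* if for every $n$ there is a point $u$ with $m\subseteq\mathsf m_n(u)$.

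Since $T$ is finite, Lemma 2.4 says that $\varphi\to\psi$ has no interpolant iff some pointlike mosaic contains types $t,s$ with $\varphi\in t$ and $\psi\notin s$.

For mosaics, write $m\to_im'$ if for every $t\in m$ there is $t'\in m'$ with $t\to_it'$. These arrows again satisfy (F), and $m\subseteq m'$ implies $m\to_0m'$. The definition of $\sim_{n+1}$ gives
$$\mathsf m_{n+1}(u)\subseteq\mathsf m_n(u),\qquad uR_iv\ \text{ implies }\ \mathsf m_{n+1}(u)\to_i\mathsf m_n(v).\tag{1}$$
We extend the arrows componentwise to tuples of types and mosaics.

In (1), every edge costs one unit of precision, whereas the paths that refute common knowledge may be arbitrarily long. Precision will be regained by shrinking the mosaic at a loop.

**Definition 3.2.** Let $G$ be a set of mosaics. A *$G$-pair* is a pair $(t,m)$ with $t\in m\in G$. A *$G$-triple* is a triple $(t,m,m')$ with $m,m'\in G$ and $t\in m'\subseteq m$.

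- A *step* leads from one $G$-pair to another along some $\to_i$.
- A *jump* leads from $(t,m)$ to $(t,m')$, provided that $(t,m,m')$ lies on a closed walk of $G$-triples along the arrows, in which some two consecutive labels have no product.

We write $\leadsto_G$ for reachability by zero or more steps and jumps.

**Definition 3.3.** Let $P$ be a set of mosaics. A non-empty set $G$ of mosaics is a *cluster over $P$* if every $G$-pair $(t,m)$ satisfies the following.

- **(C1)** For every demand $(i,D)$ of $t$, there are $e\in G\cup P$ and $s\in e\cap D$ with $(t,m)\to_i(s,e)$.
- **(C2)** For every $C\theta\in\Sigma\setminus t$, there is $(t',m')$ with $(t,m)\leadsto_G(t',m')$ such that either $\theta\notin t'$, or $(t',m')\to_i(s,e)$ for some $i$ and some $s\in e\in P$ with $C\theta\notin s$.
- **(C3)** For every $m'\in G$, there is $t'\in m'$ with $(t,m)\leadsto_G(t',m')$.

Our rule infers from $P$ all non-empty subsets of members of a cluster over $P$. We show that, starting from the empty set, it derives exactly the pointlike mosaics.

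### 3.2 Soundness

**Proposition 3.4 (Soundness).** If all members of $P$ are pointlike and $G$ is a cluster over $P$, then all members of $G$ are pointlike.

*Proof.* Fix $n\ge1$ and put $h=rn$. We construct a model in which the types of each $m\in G$ are realized at pairwise $\sim_n$-equivalent worlds.

For each $e\in P$, choose pairwise $\sim_n$-equivalent points $w_{e,s}$ of type $s$, for $s\in e$. Take disjoint copies of their models, and call the worlds of these copies *old*.

A *chain* is a sequence $c=(c_0\supseteq\dots\supseteq c_h)$ of members of $G$. We write $\overline m$ for the constant chain with value $m$. The *new* worlds are the pairs $(t,c)$ where $c$ is a chain and $t\in c_h$. The atoms true at $(t,c)$ are those in $t$.

Define $E_i\subseteq\{0,\dots,h\}^2$ as follows. The set $E_0$ is the diagonal. For $a\in A$, let
$$E_a=\begin{cases}\{(j,j)\mid j\equiv a\pmod r\}&\text{in the S4 case},\\ \{(j+1,j)\mid j<h\}&\text{otherwise.}\end{cases}$$
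The relations between old worlds are unchanged, and no edge leads from an old world to a new one. Between new worlds, put
$$(t,c)\,R_i\,(s,d)\quad\text{iff}\quad t\to_is\ \text{ and }\ c_j\to_id_l\text{ for all }(j,l)\in E_i.$$
Write $(t,c)\rhd_iw_{e,s}$ if $t\to_is$ and $c_i\to_ie$. For $x$ new and $y$ old, put $xR_iy$ iff $x\rhd_jw$ and $wR_ky$ for some $w,j,k$ with $j\cdot k=i$.

Label old worlds by their types, and label $(t,c)$ by $t$. Then every $R_i$-edge induces a $\to_i$-arrow between labels. In particular, the valuation is monotone.

*Claim 1. The model satisfies (F).*

On new worlds, (F) is inherited from the arrows; reflexivity of $R_a$ in the reflexive case uses $c_{j+1}\subseteq c_j$. By associativity of the product, it remains to show that $(t,c)\,R_i\,(s,d)\rhd_jw_{e,s'}$ implies $(t,c)\rhd_{i\cdot j}w_{e,s'}$ whenever $i\cdot j$ is defined. For the types this is clear. For the mosaics there are three cases.

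- If $i=0$, then $c_j\to_0d_j\to_je$.
- If $i=a$ and $j=0$, then $c_a\to_ad_l\subseteq d_0\to_0e$, where $l$ is $a$ or $a-1$.
- If $i=j=a$, we are in the S4 case, and $c_a\to_ad_a\to_ae$.

This proves the claim. We also note that for every new world $(t,c)$,
$$(t,\overline{c_h})\le(t,c)\le(t,\overline{c_0}).\tag{2}$$

*Claim 2. If $(t,m)\leadsto_G(t',m')$, then $(t,\overline m)$ sees $(t',\overline{m'})$.*

A step gives an edge between the corresponding worlds. For a jump, let $(t^p,m^p,m'^p)_p$ be the closed walk, starting at $p=0$ with $(t,m,m')$. For $0\le b\le h+1$, let $x(p,b)$ be the world labelled $t^p$ whose chain has value $m^p$ at indices below $b$ and value $m'^p$ at the remaining indices.

An arrow labelled $i$ from position $p$ to position $p+1$ always gives $x(p,b)\,R_i\,x(p+1,b)$. If $b>0$ and $(b-1,b-1)\notin E_i$, it also gives $x(p,b)\,R_i\,x(p+1,b-1)$.

When $i\cdot j$ is undefined, no diagonal pair belongs to both $E_i$ and $E_j$. Hence each traversal of the walk can decrease a positive $b$. It follows that $x(0,h+1)=(t,\overline m)$ sees $x(0,0)=(t,\overline{m'})$.

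*Claim 3. The type of every world is its label.*

For old worlds this holds because they form a generated submodel. For a new world $(t,c)$, we use induction on formulae of $\Sigma$. Atoms, $\bot$, $\wedge$ and $\vee$ are immediate. An implication, a formula $K_a\theta$ or a formula $C\theta$ that belongs to $t$ is true, because edges induce arrows.

Suppose such a formula does not belong to $t$. By (2), it suffices to refute it at $(t,\overline{c_0})$. For an implication or $K_a\theta$, condition (C1) provides a witness $(s,\overline e)$ or $w_{e,s}$. For $C\theta$, condition (C2) and Claim 2 show that $(t,\overline{c_0})$ sees a new world refuting $\theta$ or an old world refuting $C\theta$.

*Claim 4. Let $k\le n$. If $c_j=c'_j$ for all $j\le rk$, then $(t,c)\sim_k(t',c')$.*

We use induction on $k$. For $k=0$, both types belong to the mosaic $c_0$. Now let $k<n$, put $b=r(k+1)$, and suppose the chains of $x=(t,c)$ and $x'=(t',c')$ agree up to index $b$. By symmetry, it suffices to match each successor of $x$ by a $\sim_k$-equivalent successor of $x'$.

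*Case of a new $R_i$-successor $(s,d)$.* There is $(j,l)\in E_i$ with $rk\le l\le j\le b$. Therefore $c_b\to_id_{rk}$. Since $t'\in c_b$, we can choose $s'\in d_{rk}$ with $t'\to_is'$. Define the chain $d'$ by $d'_l=d_{\min(l,rk)}$. For every $(j,l)\in E_i$ we have
$$c'_j=c_j\to_id_l\subseteq d'_l\quad\text{if }j\le b,\qquad c'_j\subseteq c_b\to_id_{rk}\subseteq d'_l\quad\text{if }j>b.$$
Thus $x'\,R_i\,(s',d')$, and $(s,d)\sim_k(s',d')$ by the induction hypothesis.

*Case of an old $R_i$-successor $y$.* Suppose $x\rhd_jw_{e,s}$ and $w_{e,s}R_ly$, where $j\cdot l=i$. Since $j\le r\le b$, we have $t'\in c'_j=c_j\to_je$. Hence $x'\rhd_jw_{e,s'}$ for some $s'\in e$. The equivalence $w_{e,s}\sim_nw_{e,s'}$ provides the required match for $y$.

*Case of an $S$-successor.* Let $(s,d)$ be any new world. By (2), (C3) and Claim 2, the world $x'$ sees $(s',\overline{d_h})$ for some $s'$, and therefore sees $(s',d)$. By the induction hypothesis, this matches $(s,d)$.

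If $x$ sees an old world $y$, then $(s,d)\rhd_jw_{e,q}$ for some new world $(s,d)$ and some $w_{e,q}$ that sees $y$. As just shown, $x'$ sees some $(s',d)$. Since $s'\in d_j\to_je$, it also sees some $w_{e,q'}$. The equivalence $w_{e,q}\sim_nw_{e,q'}$ provides the match. This proves Claim 4.

For $m\in G$, Claims 3 and 4 show that the worlds $(t,\overline m)$, $t\in m$, realize the types of $m$ and are pairwise $\sim_n$-equivalent. Since $n$ was arbitrary, $m$ is pointlike. ∎

### 3.3 Completeness

We first show that, with jumps, a path of any length costs only a bounded amount of precision. Put $H=2|T|\cdot4^{|T|}$, so that there are at most $H/2$ triples.

**Lemma 3.5.** Let $G$ be a set of mosaics, let $M\ge0$, and let $vSv'$. Suppose that $\mathsf m_n(u)\in G$ whenever $vSuSv'$ and $M\le n\le M+2H$. Then
$$(\mathsf t(v),\mathsf m_{M+H}(v))\leadsto_G(\mathsf t(v'),\mathsf m_M(v')).$$

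*Proof.* Take a shortest path $v=v_0,\dots,v_\ell=v'$ along the relations $R_i$. By (F), no two consecutive labels on it have a product. We use induction on $\ell$.

If $\ell\le H$, then by (1) the pairs $(\mathsf t(v_k),\mathsf m_{M+H-k}(v_k))$ form a sequence of steps. A final step along $\to_0$ enlarges the last mosaic to $\mathsf m_M(v')$.

If $\ell>H$, consider the walk of $G$-triples
$$\big(\mathsf t(v_k),\ \mathsf m_{M+H-k}(v_k),\ \mathsf m_{M+2H-k}(v_k)\big),\qquad0\le k\le H.$$
Two triples with even indices $p<q$ coincide. The walk between them has length at least two, so it permits a jump at $p$. Follow the first mosaic up to index $p$, jump, and follow the second mosaic up to index $H$. We arrive at $(\mathsf t(v_H),\mathsf m_{M+H}(v_H))$, where the induction hypothesis applies. ∎

**Proposition 3.6 (Completeness).** Let $P$ be a set of mosaics closed under non-empty subsets. If some pointlike mosaic is not in $P$, then some cluster over $P$ is not contained in $P$.

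*Proof.* Let $\Omega$ be the set of sequences $x=(x_0\supseteq x_1\supseteq\cdots)$ in which $x_n$ is a $\sim_n$-class. As an inverse limit of finite discrete spaces, $\Omega$ is compact. A condition depending on a single coordinate defines a clopen set. Let $\mathsf m_n(x)$ be the set of types of members of $x_n$, and let $\mathsf m(x)$ be the eventual value of this decreasing sequence.

Put $x\preceq x'$ if, for every $n$, the members of $x_{n+1}$ see $x'_n$. Note that if one member does, then all do. Hence $\preceq$ is a preorder, and each set $\{x'\mid x\preceq x'\}$ is closed. We shall use the following fact:
$$\text{if }v\in x_{L+1}\text{ sees }v',\text{ then }v'\in x'_L\text{ for some }x'\succeq x.\tag{3}$$
To prove it, let $x'_n$ be the $\sim_n$-class of $v'$ for $n\le L$. Given $x'_n$ with $n\ge L$, take a member of $x_{n+2}$. It sees a point of $x'_n$, and we let $x'_{n+1}$ be the $\sim_{n+1}$-class of that point.

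*Construction of the cluster.* Since $P$ is closed under non-empty subsets, the set
$$B=\{x\mid\mathsf m(x)\notin P\}=\bigcap_n\{x\mid\mathsf m_n(x)\notin P\}$$
is closed. It is non-empty, because by compactness every pointlike mosaic is contained in some $\mathsf m(x)$. By compactness again, every $\preceq$-chain in $B$ has an upper bound in $B$. Zorn's Lemma gives $y\in B$ such that $y\preceq x\in B$ implies $x\preceq y$. Define
$$Y=\{x\mid y\preceq x\},\qquad Y_k=\{x\in Y\mid\text{the members of }x_{k+1}\text{ see }y_k\},\qquad Z=\bigcap_kY_k.$$
The sets $Y_k$ decrease and are clopen in $Y$. We have $Z=\{x\in Y\mid x\preceq y\}$, and so $B\cap Y\subseteq Z$.

Let $O_k$ be the set of those $x$ for which $\mathsf m_k(x)\subseteq\mathsf m(z)$ for some $z\in Z$. These sets are clopen and increasing, and they cover $Z$. The closed sets $Y_k\setminus O_k$ therefore decrease and have empty intersection. Fix $k$ with $Y_k\subseteq O_k$.

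The set $Y\setminus Y_k$ is compact and disjoint from $B$. Hence there is $N>k$ such that $\mathsf m_N(x)\in P$ for all $x\in Y\setminus Y_k$. Put
$$G=\{\mathsf m_n(x)\mid x\in Y_k,\ n\ge N\}.$$
Then $\mathsf m(y)\in G\setminus P$. It remains to show that $G$ is a cluster over $P$.

*Verification.* Let $(t,m)$ be a $G$-pair. Since $Y_k\subseteq O_k$, there is $z\in Z$ with $m\subseteq\mathsf m(z)$. Given $M\ge N$, put $L=M+2H$ and choose a point $v\in z_{L+1}$ of type $t$. Then $m\subseteq\mathsf m_n(v)$ for all $n\le L$.

Call a point seen by $v$ *inner* if it sees $y_k$. The point $v$ is inner, and so is every point on a path from $v$ to an inner point. By (3), each point $u$ seen by $v$ belongs to $x_L$ for some $x\in Y$. Since $L>k$, the point $u$ is inner iff $x\in Y_k$. Consequently:

- if $u$ is inner, then $\mathsf m_n(u)\in G$ for $N\le n\le L$;
- if $u$ is not inner, then $\mathsf m_N(u)\in P$.

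A step along $\to_0$, followed by Lemma 3.5, now gives
$$(t,m)\leadsto_G(\mathsf t(u),\mathsf m_M(u))\quad\text{for every inner }u.\tag{4}$$

For (C1), take $M=N$. A demand $(i,D)$ of $t$ is met by some $R_i$-successor $u$ of $v$. By (1), $(t,m)\to_i(\mathsf t(u),\mathsf m_N(u))$, and $\mathsf m_N(u)\in G\cup P$.

For (C2), take $M=N+1$. If $C\theta\notin t$, there is a path from $v$ to a point refuting $\theta$. If this point is inner, apply (4). Otherwise the path contains an edge $uR_iu'$ with $u$ inner and $u'$ not inner. Then
$$(t,m)\leadsto_G(\mathsf t(u),\mathsf m_{N+1}(u))\to_i(\mathsf t(u'),\mathsf m_N(u')),$$
where $\mathsf m_N(u')\in P$ and $C\theta\notin\mathsf t(u')$.

For (C3), write $m'=\mathsf m_M(x)$ with $x\in Y_k$ and $M\ge N$, and choose $v$ for this $M$. Since $z\preceq y\preceq x$, the point $v$ sees some $u\in x_L$. This point is inner and satisfies $\mathsf m_M(u)=m'$, so (4) applies. ∎

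## 4 The Complexity of Interpolant Existence

We now turn the rule into an algorithm and prove a matching lower bound.

### 4.1 Upper Bound

**Proposition 4.1.** For each of the six logics, interpolant existence is in 2ExpTime.

*Proof.* By Lemma 2.5, it suffices to treat the intuitionistic logics. A set $t\subseteq\Sigma$ is a type iff $\bigwedge t\to\bigvee(\Sigma\setminus t)$ is invalid, so $T$ can be computed in exponential time. Let $d=2^{|T|}$. We compute the pointlike mosaics in time polynomial in $d$.

Start with $P=\emptyset$ and apply the rule until nothing changes. This takes at most $d$ rounds. By Propositions 3.4 and 3.6, the result is the set of pointlike mosaics.

In each round we need the union of all clusters over $P$. Run the following procedure, starting with the set $G$ of all mosaics.

1. If $G$ is empty, stop. Otherwise compute $\leadsto_G$ by graph search on pairs and triples.
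2. If some $G$-pair $(t,m)$ violates (C1) or (C2), recurse on $G\setminus\{m\}$.
3. Otherwise, put $m\sqsubseteq m'$ if for each $t\in m$ there is $t'\in m'$ with $(t,m)\leadsto_G(t',m')$. This is a preorder on $G$. If it has a single equivalence class, output $G$. If it has several, recurse on each class.

Every output is a cluster. Conditions (C1) and (C2) for a given pair, and the relation $\sqsubseteq$, are preserved when $G$ is enlarged. Hence a cluster contained in $G$ loses no member in step 2 and is not split in step 3. Every cluster is therefore contained in an output.

The recursion has depth at most $d$, and calls at the same depth have disjoint arguments. Each call takes time polynomial in $d$. ∎

### 4.2 Lower Bound

In this subsection all models are discrete. We use that alternating exponential space equals 2ExpTime [6]. Thus we are given an alternating Turing machine and a number $k$ in unary, and must decide whether the machine accepts the blank tape. We may assume that it uses only the cells $0,\dots,N-1$, where $N=2^k$, and that all its computations terminate. The transitions for state $s$ and symbol $y$ form a set $\Delta(s,y)$ of triples consisting of a new state, a written symbol and a head displacement. A universal configuration accepts if all its successors do, and an existential one if some successor does.

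The idea is to force $N$ points to be indistinguishable, each of which privately stores one tape cell. We start with two points and gain one more at each of $N$ levels.

Each world carries the following registers, coded in binary by atoms.

- The *public* registers are bits $\mathit{par}$ and $\mathit{end}$, a level $\mathit{lev}\le N$, a state $\mathit{st}$, a head position $\mathit{hd}<N$, a symbol $\mathit{sym}$ and a transition $\mathit{tr}$.
- The *private* registers are a mode in $\{\mathsf{even},\mathsf{odd},\mathsf{tape}\}$, a bit $\mathit{ph}$, a position $\mathit{cell}<N$ and a symbol $\mathit{val}$.

Let $\sigma$ be the set of public atoms. A world is *fresh* if $\mathit{ph}=0$, $\mathit{st}$ is initial, $\mathit{hd}=0$ and $\mathit{val}$ is blank. A *move* is an $R$-edge that changes $\mathit{par}$. Primes denote values at the target of an edge. Let $\Theta$ state that it is common knowledge that all registers are in range and that the following conditions hold.

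1. An edge that is not a move changes no register.
2. If $\mathit{lev}<N$, every move is *horizontal* ($\mathit{lev}'=\mathit{lev}$) or *vertical* ($\mathit{lev}'=\mathit{lev}+1$), and there is a vertical move.
3. A horizontal move preserves the mode and $\mathit{cell}$, and satisfies $\mathit{ph}'\equiv\mathit{ph}+\mathit{par}\pmod2$.
4. A vertical move leads to a fresh world. From mode $\mathsf{even}$ it leads to mode $\mathsf{even}$ if $\mathit{ph}=0$, and to mode $\mathsf{odd}$ if $\mathit{ph}=1$. From mode $\mathsf{odd}$ it leads to mode $\mathsf{tape}$ with $\mathit{cell}'=\mathit{lev}$. From mode $\mathsf{tape}$ it preserves the mode and $\mathit{cell}$.
5. Suppose $\mathit{lev}<N$. If $\mathit{end}=1$, then $\mathit{ph}=0$ in mode $\mathsf{even}$ and $\mathit{ph}=1$ in mode $\mathsf{odd}$. A world in mode $\mathsf{odd}$ sees a world in mode $\mathsf{odd}$ with $\mathit{end}=1$.
6. Suppose $\mathit{lev}=N$.
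   - If $\mathit{hd}=\mathit{cell}$, then $\mathit{sym}=\mathit{val}$.
   - Every move preserves $\mathit{lev}$, the mode and $\mathit{cell}$, and has $\mathit{tr}'\in\Delta(\mathit{st},\mathit{sym})$.
   - A move updates $\mathit{st}$ and $\mathit{hd}$ (modulo $N$) according to $\mathit{tr}'$. It sets $\mathit{val}'$ to the written symbol if $\mathit{hd}=\mathit{cell}$, and preserves $\mathit{val}$ otherwise.
   - If $\mathit{st}$ is existential, there is a move. If it is universal, there is a move for each member of $\Delta(\mathit{st},\mathit{sym})$.

The formula $\Theta$ can be written in polynomial time. Indeed, the kind of an edge is determined by whether $\mathit{par}$ and the lowest bit of $\mathit{lev}$ change. Given the kind and $\mathit{tr}'$, each prescribed bit of the target is described by a Boolean formula of polynomial size in the bits of the source.

An *$(\ell,b,n)$-family* consists of $\ell+2$ pairwise $\sim_n$-equivalent fresh points satisfying $\Theta$, with $\mathit{lev}=\ell$ and $\mathit{par}=b$. One is in mode $\mathsf{even}$, one is in mode $\mathsf{odd}$, and for each $j<\ell$ one is in mode $\mathsf{tape}$ with $\mathit{cell}=j$.

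A *standard tree* is a finite tree along whose edges $\mathit{par}$ alternates, with loops added for all agents at all nodes. If $r\ge2$, a tree edge belongs to agent $1+\mathit{par}$, computed at its source. If $r=1$, it belongs to the only agent. Standard trees are reflexive, and they are S4 when $r\ge2$.

**Lemma 4.2.** If the machine accepts, then for all $\ell\le N$, $b\in\{0,1\}$ and $n\ge1$ there is an $(\ell,b,n)$-family of roots of standard trees.

*Proof.* We use downward induction on $\ell$. For $\ell=N$, take copies of one accepting computation tree with identical public registers. In each copy, let $\mathit{val}$ follow the content of the cell named by $\mathit{cell}$.

Let $\ell<N$. For each required member of the family, take a line of horizontal moves starting in a fresh world with the required mode, $\mathit{cell}$ and $\mathit{par}$. Its length is $4n+2$ in mode $\mathsf{odd}$, and $4n$ otherwise. Set $\mathit{end}=1$ only at the last node. Give $\mathit{st},\mathit{hd},\mathit{sym},\mathit{tr}$ the same constant values on all lines.

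Attach to each node, by a vertical move, the tree prescribed by condition 4 from a fixed $(\ell+1,1-\mathit{par},n)$-family. Since $\mathit{ph}$ changes on every second horizontal move, condition 5 holds. Thus the resulting standard trees satisfy $\Theta$.

Consider two line nodes at distances $d,d'$ from the ends of their lines. We claim that, for $j\le n$, they are $\sim_j$-equivalent if
$$d=d',\qquad\text{or}\qquad d\equiv d'\ (\mathrm{mod}\ 2)\ \text{ and }\ d,d'>2j.$$
For $j=0$, their public registers agree. In the step from $j$ to $j+1$, loops and next line nodes are matched by the induction hypothesis, and the attached roots are $\sim_n$-equivalent.

For $S$, a reachable line node at distance $d''$ from its end is matched by the node at the same distance if $d''\le d'$. Otherwise it is matched by the node at distance $d'$ or $d'-1$, whichever has the right parity. Nodes in attached trees are matched within the trees attached to matching line nodes. This proves the claim. In particular, the roots are pairwise $\sim_n$-equivalent. ∎

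**Lemma 4.3.** If the machine rejects, then for every $\ell\le N$ there is $n$ such that no $(\ell,b,n)$-family exists, for either $b$, in any discrete models.

*Proof.* We again use downward induction.

For $\ell=N$, consider pairwise $\sim_n$-equivalent points $u_0,\dots,u_{N-1}$ of level $N$ satisfying $\Theta$, where $u_j$ has $\mathit{cell}=j$. Their common state and head position, together with their private symbols, describe a configuration. By condition 6, their common value of $\mathit{sym}$ is the scanned symbol. If $n>0$, every move from $u_0$ is matched by moves from all $u_j$ with the same transition. The targets are pairwise $\sim_{n-1}$-equivalent and describe the corresponding successor configuration.

Induction on $n$ now shows that the configuration accepts if all computations from it have fewer than $n$ steps. Fresh points describe the initial configuration, so no family exists for large $n$.

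Let $\ell<N$, and let $n$ work for $\ell+1$. Suppose there is an $(\ell,b,n+3)$-family, with members $u$ in mode $\mathsf{even}$ and $v$ in mode $\mathsf{odd}$. Levels never decrease. Hence a world of level $\ell$ seen by a member of the family has that member's mode and $\mathit{cell}$.

Let $x$ be a world of level $\ell$ seen by $v$. Every member of the family sees a world $\sim_{n+2}$-equivalent to $x$. We claim that all worlds seen by $u$ that are $\sim_{n+1}$-equivalent to $x$ have the same value of $\mathit{ph}$.

Suppose both values occur. Take a vertical move from $x$; it leads to mode $\mathsf{tape}$ with $\mathit{cell}=\ell$. Matching it from the two worlds seen by $u$ gives targets in modes $\mathsf{even}$ and $\mathsf{odd}$. Matching it from worlds seen by the remaining members gives targets in mode $\mathsf{tape}$ for every cell $j<\ell$. These targets form an $(\ell+1,b',n)$-family for some $b'$, a contradiction.

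Write $f(x)$ for the unique value. We show that $f(x)=\mathit{ph}(x)$. Both are $0$ at $v$. Given an edge from $x$ to $x'$ within level $\ell$, choose $y\sim_{n+2}x$ seen by $u$, and a successor $y'\sim_{n+1}x'$ of $y$. By conditions 1 and 3, public registers determine whether $\mathit{ph}$ changes along an edge. Thus $f$ changes from $x$ to $x'$ exactly when $\mathit{ph}$ does.

By condition 5, $v$ sees a world $x$ in mode $\mathsf{odd}$ with $\mathit{end}=1$. It has level $\ell$, since all worlds of higher level seen by $v$ are in mode $\mathsf{tape}$. Condition 5 gives $\mathit{ph}(x)=1$ and, applied to a matching world seen by $u$, gives $f(x)=0$. This is a contradiction. ∎

**Theorem 4.4.** For each of $\mathbf{ICK}$, $\mathbf{ICKT}$, $\mathbf{ICKS4}$, $\mathbf{CK}$, $\mathbf{CKT}$ and $\mathbf{CKS4}$, interpolant existence is decidable in doubly exponential time, and an interpolant can be computed when one exists. Except for the two S4 logics with a single agent, the problem is 2ExpTime-complete and Craig interpolation fails.

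*Proof.* The upper bound is Proposition 4.1. An existing interpolant is found by enumerating formulae and testing validity.

Let $\varphi$ say that $\Theta$ holds and that the current world is fresh, with $\mathit{lev}=\mathit{par}=0$ and mode $\mathsf{even}$. Let $\psi$ be the negation of the same statement for mode $\mathsf{odd}$, with the private atoms replaced by new ones. Renaming private atoms does not affect $\sim_n$. By Lemmas 2.4, 4.2 and 4.3, over any of our discrete classes that contains the standard trees, $\varphi\to\psi$ has an interpolant iff the machine rejects. This gives classical hardness, and Lemma 2.5 gives intuitionistic hardness.

If Craig interpolation held, interpolant existence would coincide with validity and so lie in ExpTime. This contradicts the time hierarchy theorem. ∎

## 5 Uniform Interpolation

Let $\mathcal L_\mu$ extend $\mathcal L$ with $\mu x.\theta$ and $\nu x.\theta$, where each free occurrence of $x$ in $\theta$ is *positive*, that is, lies within an even number of antecedents. Fixed points are computed in the lattice of upsets. Related intuitionistic $\mu$-calculi are studied in [1, 20]. The proof of Lemma 2.2 applies to $\mathcal L_\mu$ as well, so we continue to use normal models.

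A language has *uniform interpolation* if for every formula $\varphi$ and every subset $\sigma$ of its free atoms, there are $\sigma$-formulae $\varphi^\exists$ and $\varphi^\forall$ in the language with the following property. For every $\psi$ in the language that shares with $\varphi$ only atoms in $\sigma$,
$$\models\varphi\to\psi\ \text{ iff }\ \models\varphi^\exists\to\psi,\qquad\models\psi\to\varphi\ \text{ iff }\ \models\psi\to\varphi^\forall.$$

We use two results about the classical $\mu$-calculus, with modalities $[i]$ and $\langle i\rangle$ for $i\in I$, over arbitrary Kripke structures. D'Agostino and Hollenberg [7] proved that it has uniform interpolation. Janin and Walukiewicz [14] proved that it defines exactly the bisimulation-invariant properties of monadic second-order logic (MSO). To transfer these results, we need a translation from the classical calculus into $\mathcal L_\mu$.

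### 5.1 The Translation

Classical formulae are taken in negation normal form. Call one *neat* if the body of each of its fixed points begins with a modality.

**Lemma 5.1.** Every classical $\mu$-formula is equivalent to a neat one with no additional free atoms.

*Proof.* By induction it suffices to treat $\eta X.\xi$, where $\eta\in\{\mu,\nu\}$ and $\xi$ is neat. We use standard fixed point identities [2].

Unfold once those fixed points of $\xi$ that are not under a modality. Replace the occurrences of $X$ that are not under a modality by $\bot$ if $\eta=\mu$, and by $\top$ if $\eta=\nu$. This preserves the meaning of $\eta X.\xi$. The body now has the form $B(M_1(X),\dots,M_k(X))$, where each $M_j$ is neat and begins with a modality, and $B$ is a lattice term whose parameters do not include $X$.

By the rolling rule $\eta(f\circ g)=f(\eta(g\circ f))$, the fixed point equals $B$ applied to the $\eta$-solution of the system
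$$Z_j=M_j(B(Z_1,\dots,Z_k))\qquad(1\le j\le k).$$
Solve this system one variable at a time by Bekić's principle. Every right-hand side continues to begin with a modality, so the solutions are neat. ∎

**Proposition 5.2.** For every classical $\mu$-sentence $\xi$, there is a formula $\xi^\circ\in\mathcal L_\mu$ with no additional free atoms such that, in every normal model, $w\models\xi^\circ$ iff $\xi$ holds at all $v\ge w$.

*Proof.* We may assume that $\xi$ is neat and binds each variable only once. Call atoms and boxes *upward*, and negated atoms and diamonds *downward*. A fixed point and its variable receive the direction of its body. Every subformula is a lattice combination of such directed formulae.

We define $\beta^\sharp\in\mathcal L_\mu$ so that it expresses $\beta$ when $\beta$ is upward, and the complement of $\beta$ when $\beta$ is downward. Put $p^\sharp=(\neg p)^\sharp=p$, and $X^\sharp=x$ for a new variable $x$. Read $K_0\theta$ as $\theta$.

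For $[i]\zeta$, write $\zeta$ in conjunctive normal form over directed formulae. For $\langle i\rangle\zeta$, write it in disjunctive normal form. In either case, let $U_j$ and $D_j$ be the sets of upward and downward members of the $j$-th clause. Define
$$([i]\zeta)^\sharp=K_i\bigwedge_j\Big(\bigwedge D_j^\sharp\to\bigvee U_j^\sharp\Big),\qquad(\langle i\rangle\zeta)^\sharp=K_i\bigwedge_j\Big(\bigwedge U_j^\sharp\to\bigvee D_j^\sharp\Big).$$
Finally, put $(\eta X.\beta)^\sharp=\eta x.\beta^\sharp$ if $\beta$ is upward. If $\beta$ is downward, use the dual fixed point operator instead.

By induction, $x$ occurs in $\beta^\sharp$ only positively if $X$ and $\beta$ have the same direction, and only negatively otherwise. Hence all the fixed points are well formed.

Correctness follows by induction, with upward variables ranging over upsets and downward variables over downsets. The modal clauses are correct because the $R_i$-successors of a world form an upset. For fixed points, ${\le};R_i\subseteq R_i$ implies that a box always denotes an upset and a diamond always denotes a downset, whatever the values of the variables. Restricting the range of a variable therefore loses no fixed point. Complementation exchanges least and greatest fixed points.

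Now take $\xi^\circ=([0]\xi)^\sharp$. ∎

### 5.2 Interpolation and Expressivity

**Theorem 5.3.** Let $\mathscr K$ be the class of all, of reflexive or of S4 normal models. The following hold over $\mathscr K$.

1. $\mathcal L_\mu$ has uniform interpolation.
2. Suppose $\mathcal L\subseteq\mathcal F\subseteq\mathcal L_\mu$, and $\mathcal F$ is closed under substituting its members for atoms. If $\mathcal F$ has uniform interpolation, then every formula of $\mathcal L_\mu$ is equivalent to one in $\mathcal F$.
3. An MSO formula with one free world variable is equivalent to a formula of $\mathcal L_\mu$ iff it is monotone along $\le$ and invariant under bisimulations, for the relations $R_i$ ($i\in I$), between models in $\mathscr K$.

*Proof.* An arbitrary Kripke structure $\mathcal M$ with relations $Q_i$ ($i\in I$) determines a model $\mathcal M^\flat\in\mathscr K$ on the same worlds. Put ${\le}=Q_0^*$. According to the class, let $R_a$ be
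$${\le};Q_a;{\le},\qquad{\le}\cup({\le};Q_a;{\le}),\qquad\text{or}\qquad(Q_0\cup Q_a)^*.$$
An atom holds at $w$ in $\mathcal M^\flat$ iff it holds at all $v\ge w$ in $\mathcal M$. If $\mathcal M\in\mathscr K$, then $\mathcal M^\flat=\mathcal M$.

The new relations are given by regular expressions, so their boxes are definable in the classical $\mu$-calculus. The Gödel translation, which prefixes atoms, variables and implications with the box of $\le$, thus yields for each $\theta\in\mathcal L_\mu$ a classical sentence $\theta^\flat$ with
$$\mathcal M,w\models\theta^\flat\quad\text{iff}\quad\mathcal M^\flat,w\models\theta.$$
In particular, $\varphi\to\psi$ is valid over $\mathscr K$ iff $\varphi^\flat$ classically entails $\psi^\flat$.

*Item 1.* Take $\varphi^\exists=((\varphi^\flat)^\exists)^\circ$ and $\varphi^\forall=((\varphi^\flat)^\forall)^\circ$, using the classical uniform interpolants. By Proposition 5.2 and monotonicity, $\varphi^\forall\to\varphi$ and $\varphi\to\varphi^\exists$ are valid.

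Let $\psi$ share with $\varphi$ only atoms in $\sigma$. If $\varphi\to\psi$ is valid, then $(\varphi^\flat)^\exists$ entails $\psi^\flat$, so $\varphi^\exists\to\psi$ is valid. If $\psi\to\varphi$ is valid, then $\psi^\flat$ entails $(\varphi^\flat)^\forall$, so $\psi\to\varphi^\forall$ is valid by monotonicity of $\psi$.

*Item 2.* We adapt the classical argument of [7]. The set $\mathcal F$ is closed under the connectives of $\mathcal L$. It therefore suffices to express the least and greatest fixed points of any $\theta(x)\in\mathcal F$ that is monotone in $x$. Put
$$\alpha=x\wedge C(x\to\theta(x)),\qquad\beta=C(\theta(x)\to x)\to x.$$
On the submodel generated by a world satisfying $C(x\to\theta(x))$, the formula $\alpha$ is equivalent to $x$. Likewise, $\beta$ is equivalent to $x$ on the submodel generated by a world satisfying $C(\theta(x)\to x)$. Hence $\alpha\to\theta(\alpha)$ and $\theta(\beta)\to\beta$ are valid.

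Let $\chi=\alpha^\exists$ be the interpolant in $\mathcal F$ that omits only $x$. By monotonicity, $\alpha\to\theta(\chi)$ is valid. Since $x$ is not free in $\theta(\chi)$, so is $\chi\to\theta(\chi)$. Thus $\chi$ lies below the greatest fixed point. Conversely, interpret $x$ as that fixed point. Then $\alpha$ denotes it and $\chi$ is unaffected, so the validity of $\alpha\to\chi$ gives the other inclusion.

Dually, let $\chi=\beta^\forall$. Then $\theta(\chi)\to\beta$ is valid, and hence so is $\theta(\chi)\to\chi$. Thus $\chi$ lies above the least fixed point. Interpreting $x$ as that fixed point in $\chi\to\beta$ gives the other inclusion.

*Item 3.* Formulae of $\mathcal L_\mu$ are monotone, and they are MSO-definable and bisimulation-invariant by the translation $\flat$. Conversely, let $\Phi$ be a monotone and invariant MSO formula. The property "$\Phi$ holds at $w$ in $\mathcal M^\flat$" is MSO-definable in $\mathcal M$. It is bisimulation-invariant on all structures, because a bisimulation between $\mathcal M$ and $\mathcal N$ is also one between $\mathcal M^\flat$ and $\mathcal N^\flat$. By [14], it is defined by a classical $\mu$-sentence $\xi$. Over $\mathscr K$, this sentence is equivalent to $\Phi$ and hence, by monotonicity, to $\xi^\circ$. ∎

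## 6 Conclusion

Interpolants cannot in general be extracted from proofs in $\mathbf{ICK}$, $\mathbf{ICKT}$ or multi-agent $\mathbf{ICKS4}$, because they need not exist. Their existence is nevertheless decidable, and the problem is 2ExpTime-complete for these logics and their classical counterparts. For the intuitionistic logics, uniform interpolants always exist once all positive fixed points are admitted.

We have not treated S5 frames, since the model of Proposition 3.4 and the operation $\flat$ both rely on directed relations. We have also given no bound on the size of interpolants. Two further directions are to allow a common knowledge operator for every group of agents, and to decide separation of arbitrary $\mu$-calculus formulae by formulae of $\mathcal L$. The second would require a different model construction, because ours adds loops and so does not preserve well-foundedness.

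## References

1. B. Afshari and L. Grotenhuis. Intuitionistic $\mu$-calculus with the Lewis arrow. *TABLEAUX*, 2025.
2. A. Arnold and D. Niwiński. *Rudiments of $\mu$-Calculus*. North-Holland, 2001.
3. M. Bojańczyk and I. Walukiewicz. Characterizing EF and EX tree logics. *Theoretical Computer Science* 358, 2006.
4. M. Borzechowski, M. Gattinger, H. H. Hansen, R. Ramanayake, F. Trucco Dalmas and Y. Venema. Propositional Dynamic Logic has Craig interpolation: a tableau-based proof. *Logical Methods in Computer Science*, 2026. arXiv:2503.13276.
5. A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
6. A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
7. G. D'Agostino and M. Hollenberg. Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and Łoś–Tarski. *Journal of Symbolic Logic* 65, 2000.
8. K. Fine. Logics containing K4. Part I. *Journal of Symbolic Logic* 39, 1974.
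9. M. Gattinger. Propositional Dynamic Logic without tests does not have Craig interpolation. arXiv:2611.16759, 2026.
10. J. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.
11. K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *Journal of Pure and Applied Algebra* 55, 1988.
12. H. Ishihara. Classical propositional logic and decidability of variables in intuitionistic propositional logic. *Logical Methods in Computer Science* 10, 2014.
13. G. Jäger and M. Marti. Intuitionistic common knowledge or belief. *Journal of Applied Logic* 18, 2016.
14. D. Janin and I. Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. *CONCUR*, 1996.
15. J. C. Jung and J. Kołodziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.
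16. J. C. Jung and F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. *LICS*, 2021.
17. A. Kurucz, F. Wolter and M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.
18. A. Kurucz, F. Wolter and M. Zakharyaschev. A non-uniform view of Craig interpolation in modal logics with linear frames. *Journal of Symbolic Logic*, published online 2025.
19. L. Maksimova. Temporal logics of "the next" do not have the Beth property. *Journal of Applied Non-Classical Logics* 1, 1991.
20. L. Pacheco. Game semantics for the constructive $\mu$-calculus. arXiv:2308.16697, 2023.
21. A. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. *Journal of Symbolic Logic* 57, 1992.
22. T. Place and M. Zeitoun. Adding successor: a transfer theorem for separation and covering. *ACM Transactions on Computational Logic* 21, 2020.
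23. T. Studer. Common knowledge does not have the Beth property. *Information Processing Letters* 109, 2009.
24. L. Zenger. Intuitionistic common knowledge. arXiv:2605.00523, 2026.
25. L. Zenger. *Intuitionistic Dynamic Logic*. arXiv:2607.13528, 2026.
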